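# On the Capacity Requirement for End-to-End Deadline Guarantees When Routers May Copy and Code Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online policies need spare link capacity to meet end-to-end deadlines reliably. Deng and Hou showed that, when capacities are large and paths have at most $L$ hops, multiplying all capacities by $\ln L+\ln\theta$ lets a forwarding policy deliver a fraction $1-1/\theta$ of the offline optimum. We ask how much of this redundancy is still needed, in the worst case over directed networks, when routers may also copy or combine packets. Copying leaves the requirement at $\Theta(\log L\theta)$ for $2\le\theta\le2^L$, even with one destination and one deadline. With coding, it depends on the contention $K$, the largest number of (destination, deadline) pairs that can use one link in one slot. For large capacities and long payloads, we prove that the requirement is at most $K(1-1/\theta)$ and tends to exactly this value as $L\to\infty$. For $2\le\theta\le2^L$ it is $\Theta(\min\{K,\log L\theta\})$. With $k$ destinations, at most $\Delta$ slots of slack, and no limit on $L$, the factor needed to match the optimum is exactly $k(\Delta+1)$. The lower bounds for coding cover all randomized and nonlinear codes.

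## I. Introduction

Control and monitoring applications need almost every packet to reach its destination by a deadline. This is hard to guarantee when arrivals are unpredictable, because a route chosen now may collide with packets that arrive later. Operators therefore install more capacity than an offline schedule would use.

Deng and Hou [1] quantified this practice. For large capacities, their policy delivers a fraction $1-1/\theta$ of the offline optimum once capacities are multiplied by $\ln L+\ln\theta$, where $L$ bounds the path length. They also proved a lower bound that is unbounded when $L$ and $\theta$ both grow. Its proof relies on a packet being in only one place at a time. A router could instead send copies along several routes, or send combinations of packets. This paper asks whether the capacity requirement comes from ignorance of the future alone, or also from the restriction to forwarding.

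We first give a coded policy whose requirement does not depend on $L$. If at most $K$ (destination, deadline) pairs can use any link in any slot, and payloads are long enough, a factor $K$ suffices to match the offline optimum. In particular, one destination with a common deadline needs no redundancy. This is the setting of the lower bound in [1].

We then show that copying cannot do the same. With one destination and one deadline, every policy that forwards and copies needs a factor $\Omega(\log L\theta)$ on some network, for $2\le\theta\le2^L$. Coding thus has an unbounded advantage online in a setting where it has none offline.

Our main result is a matching converse for coding. Our policy simply divides each link among the competing pairs, and one might expect coding across pairs to reduce $K$ to something like $\log K$. It does not, even by a constant factor. For large capacities and long payloads, the worst-case requirement tends to exactly $K(1-1/\theta)$ as $L\to\infty$. For $2\le\theta\le2^L$, the better of our policy and that of [1] is order-optimal among all coded policies.

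Finally, we consider $k$ destinations and deadlines that exceed the shortest travel time by at most $\Delta$ slots. Over all networks, matching the optimum then takes a factor of exactly $k(\Delta+1)$.

Section II discusses earlier work and Section III gives the model. Section IV presents the coded policy. Sections V and VI prove the lower bounds for copying and for coding. Section VII treats few destinations and bounded slack, and Section VIII concludes.

## II. Related Work

Earliest-deadline scheduling is optimal on uplink trees [2]. For general networks with fixed routes and no redundancy, Mao, Koksal and Shroff [3] proved an $\Omega(\log L)$ lower bound on the competitive ratio. Deng and Hou [1], and the journal version [4], matched it for large capacities. Their lower bound on redundancy is $\ln L+\ln\theta-\ln(L+2\theta-1)$, which stays bounded when $\theta$ is fixed. Gu, Liu and Shen [5] and Tsanikidis and Ghaderi [6] obtained logarithmic ratios with logarithmic capacities, and [7] is near-optimal for stochastic traffic. All of these works forward packets. Our Theorem 2 shows that logarithmic growth in $L$ is already forced by feasible traffic with one destination and one deadline, even when copying is allowed.

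Our policy is built from standard tools. The algebraic method is due to Koetter and Médard [8], and its randomized form to Ho et al. [9]. Haeupler, Kim and Médard [10] proved that random linear coding completes a multicast as early as is possible in hindsight. This is the closest earlier result, and it is essentially the case of Theorem 1 with feasible traffic, one destination and one deadline. We add admission control and link sharing. Ho et al. [11] compared coding with online multicast routing by simulation. Offline coding gains under delay constraints are studied in [12]–[14]. We know of no earlier lower bound on the redundancy that online coded policies need to meet deadlines.

Our constructions borrow three ideas. Repeatedly halving a set of resources is the load-balancing adversary of Azar, Naor and Rom [15]. Hiding one useful matching among many comes from streaming lower bounds [16], [17]. Using large girth to make incoming signals independent goes back to Gallager [18].

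## III. System Model

We use the network model of [1]. The network is a directed graph, and time is slotted. Link $l$ carries $C_l$ packets per slot, where $C_l$ is a positive integer, and $C_{\min}=\min_l C_l$. Crossing a link takes one slot, and buffers are unlimited. Every simple directed path has at most $L$ links, and $\mathrm{dist}$ denotes hop distance.

Packet $m$ arrives at node $s_m$ at the start of slot $a_m$. It must reach $d_m\ne s_m$ by the end of slot $f_m$. These four values form its *header*. Its *lifetime* is $f_m-a_m+1$, and its *slack* is its lifetime minus $\mathrm{dist}(s_m,d_m)$. Its *payload* $W_m$ consists of $b$ uniformly random bits, independent of everything else.

As in [1], $\Gamma_{opt}$ is the largest number of packets that an offline fractional forwarding schedule delivers on time with capacities $C_l$. An arrival sequence is *feasible* if an integral forwarding schedule delivers all of it with these capacities.

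An online policy has capacities $RC_l$. At no cost, all nodes know a common random seed and the headers of all packets that have arrived. We distinguish three kinds of policy, each including the previous one.

- A *forwarding* policy moves or drops packets, deciding from the headers and the seed.
- A *copying* policy may also duplicate packets.
- A *coded* policy sends on link $l$, in each slot, one of at most $2^{RC_lb}$ strings. The string is any function of what the sending node knows.

A packet is *delivered* if what its destination knows at the deadline determines its payload. Let $\Gamma_\eta(R)$ be the expected number of packets that policy $\eta$ delivers. The policy is *$(R,\rho)$-competitive* on a set of sequences if $\Gamma_{opt}\le\rho\,\Gamma_\eta(R)$ on each of them.

**Definition 1.** A *class* $(d,f)$ consists of all packets with destination $d$ and deadline $f$. It *competes* for link $(u,v)$ in slot $t$ if it contains a packet $m$ with
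$$a_m+\mathrm{dist}(s_m,u)\le t\quad\text{and}\quad t+\mathrm{dist}(v,d)\le f.$$
The *contention* of a sequence is the largest number of classes that compete for one link in one slot.

**Definition 2.** Let $\theta\in(1,\infty]$. The *capacity requirement* $R_{\rm code}(K,L,\theta)$ is the infimum of all $R$ for which some $C_0$ has the following property. For every network with path bound $L$ and $C_{\min}\ge C_0$, every $T$, and all sufficiently large $b$, some coded policy has $\Gamma_\eta(R)\ge(1-1/\theta)\Gamma_{opt}$ on all sequences with contention at most $K$ and lifetimes at most $T$. We define $R_{\rm copy}(K,L,\theta)$ in the same way for copying policies.

Theorem 1 of [1] gives, for integer $R$, a forwarding policy that is $(R,1+L/(d_{\min}-1))$-competitive on all sequences, where $d_{\min}=(1+1/C_{\min})^{RC_{\min}}\ge2^R$. Therefore
$$R_{\rm code}(K,L,\theta)\le R_{\rm copy}(K,L,\theta)\le\lceil\log_2L\theta\rceil.\tag{1}$$

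## IV. An Online Coded Algorithm and Its Competitive Ratio

### A. Algorithm Description

The algorithm is given $K$ and $T$. For each class $c=(d,f)$ it uses a time-expanded graph $G_c$, with nodes $(v,t)$ for $f-T+1\le t\le f+1$. Each link $l=(u,v)$ gives $\lfloor RC_l/K\rfloor$ *unit arcs* from $(u,t)$ to $(v,t+1)$. Arcs of unlimited capacity join $(v,t)$ to $(v,t+1)$. A set of packets of class $c$ is *routable* if there are paths from their nodes $(s_m,a_m)$ to the sink $(d,f+1)$ that share no unit arc.

Let $P$ be the number of unit arcs, so that a routable set has at most $P$ packets. Give each node of $G_c$ $P$ *ports*. Each port holds an element of $\mathbb F_{2^b}$, initially zero. A unit arc leaving $(u,t)$ carries a fixed linear combination of the ports of, and the unit arcs into, the nodes $(u,t')$ with $t'\le t$. Lemma 1 supplies the coefficients.

**Algorithm 1.**

1. When packet $m$ arrives, test whether it forms a routable set together with the admitted packets of its class. If so, admit it and put $W_m$ in an unused port of $(s_m,a_m)$. Otherwise drop it.
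2. In each slot, each link sends the symbols of its unit arcs for every class that competes for it.
3. At the end of slot $f$, node $d$ solves for the admitted payloads of class $(d,f)$.

The paths found in step 1 are only a certificate, and no transmission depends on them. A later test may therefore reroute them even in slots that have already passed. A forwarding policy has no such freedom.

### B. Complexity of the Algorithm

Each admission test is one search for an augmenting path in $G_c$. Decoding a class requires solving one linear system with at most $P$ unknowns.

### C. Competitive Ratio Analysis

**Lemma 1.** For all sufficiently large $b$, the coefficients can be fixed in advance so that $d$ can decode whenever the occupied ports form a routable set.

*Proof.* We follow [8] and treat the coefficients as indeterminates. For a routable set $S$ of ports, fix paths to the sink that share no unit arc. The last unit arc of each path enters node $d$. Consider the square matrix that maps the contents of $S$ to the symbols on these arcs.

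If the coefficients along the paths are 1 and all others are 0, this matrix is the identity. Its determinant is therefore a nonzero polynomial over $\mathbb F_2$, of degree at most $PT$. There are finitely many sets $S$, and the product of their determinants is nonzero at some point once $2^b$ exceeds its degree. Changing $f$ only shifts $G_c$ in time, so one choice per destination suffices. ∎

**Theorem 1.** Fix a network, $K$, $T$ and $R$, and let
$$\gamma=\min\Big\{1,\ \min_l\frac{\lfloor RC_l/K\rfloor}{C_l}\Big\}.$$
For all sufficiently large $b$, Algorithm 1 respects the capacities $RC_l$ and delivers at least $\gamma\,\Gamma_{opt}$ packets on every sequence with contention at most $K$ and lifetimes at most $T$. In particular, it is $(K,1)$-competitive on these sequences for all capacities, and
$$R_{\rm code}(K,L,\theta)\le K(1-1/\theta).$$

*Proof.* Whether a class competes for a link in slot $t$ is known by slot $t$. At most $K$ classes do so, and hence the capacities are respected. If a class does not compete, its unit arcs on that link in that slot either carry zero or have no path to the sink. Omitting them does not affect decoding, so by Lemma 1 all admitted packets are delivered.

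The routable sets of a class are the independent sets of a matroid, namely a gammoid [19]. Step 1 therefore admits a routable set of maximum size. Restrict the optimal fractional schedule to class $c$ and multiply it by $\gamma$. The result is a feasible flow in $G_c$ with at most one unit from each packet. By integrality of maximum flows, its value is at most the number of admitted packets. Summing over classes gives the bound $\gamma\,\Gamma_{opt}$.

Finally, $\gamma=1$ when $R=K$, and $\gamma\ge\min\{1,R/K-1/C_{\min}\}$ in general. ∎

Short payloads suffice if a small failure probability is acceptable. With uniformly random coefficients, the Schwartz–Zippel lemma shows that a class fails to decode with probability at most $PT2^{-b}$.

## V. A Theoretical Lower Bound for Copying Policies

This section builds a single-destination network that we use again in Section VI. Fix integers $r,D\ge0$ and $n,C\ge1$, and put
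$$q=r+2^D,\qquad\Lambda=1+\frac D4+\frac r2 .$$

### A. Network and Packet Arrivals

A *lane* is a bit vector $x$ made of $q-1$ *blocks*. Block $j$ consists of a bit $x_{j,*}$ and bits $x_{j,i}$ for $i\in\mathbb Z_n$. Let $N$ be the number of lanes. A *$j$-pair* is a set of two lanes that differ only in bit $(j,*)$.

The network $\mathcal N$ has a destination $d$ and nodes $v(j,x)$ for all $1\le j\le q$ and all lanes $x$. For each $j<q$ and each $j$-pair $p$, it has nodes $\mathrm{in}(j,p)$ and $\mathrm{out}(j,p)$ and the following connections, which make up *stage* $j$:

- a *lane link* from $v(j,x)$ to $\mathrm{in}(j,p)$, for each $x\in p$;
- two *straight paths* from $\mathrm{in}(j,p)$ to $\mathrm{out}(j,p)$;
- for each *direction* $i\in\mathbb Z_n$, a *cross path* $(j,p,i)$ from $\mathrm{in}(j,p)$ to $\mathrm{out}(j,p')$, where $p'$ is $p$ with bit $(j,i)$ flipped;
- an *exit link* from $\mathrm{out}(j,p)$ to $v(j+1,x)$, for each $x\in p$.

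Each $v(q,x)$ has a lane link to $d$. Each straight or cross path consists of three links of its own. All links have capacity $C$, and all directed paths have at most $5q-4$ links.

The arrivals are described by a binary tree. Start with the complete binary tree of height $D$. Then, $r$ times, add a new root whose left child is a new leaf and whose right child is the old root. Number the leaves $1,\dots,q$ from left to right. Call the lowest common ancestor of leaves $j$ and $j+1$ *internal vertex $j$*.

Draw $\omega\in\mathbb Z_n^{q-1}$ uniformly, and assign a set of lanes to each tree vertex. The root gets all lanes. If internal vertex $j$ has the set $B_j$, its left and right children get
$$\{x\in B_j:x_{j,*}=0\}\quad\text{and}\quad\{x\in B_j:x_{j,\omega_j}=0\},$$
respectively. Let $A_j$ be the set of leaf $j$. Each child has half as many lanes as its parent, so $\sum_j|A_j|=N$.

At the start of slot $5j-4$, a *batch* of $C$ packets arrives at $v(j,x)$ for each $x\in A_j$. All $NC$ packets have destination $d$ and deadline $5q-4$. Three properties follow from the construction.

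**(P1)** The network is layered, with $v(j,x)$ in layer $5j-4$. A link leaving layer $t$ carries no payload information before slot $t$, and anything it carries after slot $t$ arrives too late. We therefore consider only its transmission in slot $t$.

**(P2)** The sets $A_1,\dots,A_j$ depend only on $\omega_1,\dots,\omega_{j-1}$. Hence the actions of a policy in stages $1,\dots,j$ do not depend on $\omega_j,\dots,\omega_{q-1}$.

**(P3)** Let $\lambda>j$. If leaf $\lambda$ is not below internal vertex $j$, membership in $A_\lambda$ ignores block $j$. Otherwise it requires $x\in B_j$ and $x_{j,\omega_j}=0$, and ignores the rest of block $j$.

In the *reference schedule*, every batch keeps its lane by using straight paths, with one exception. In stage $j$, a batch in a lane $x\in B_j$ with $x_{j,\omega_j}=0$ takes the cross path of direction $\omega_j$. It continues in the lane of the new pair whose bit $(j,*)$ is 1.

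**Lemma 2.** The reference schedule delivers all packets with capacities $C$. At the start of stage $j$, every $j$-pair contained in $B_j$ holds exactly one batch.

*Proof.* Consider a tree vertex with set $B$ and leaves $\alpha,\dots,\beta$. Suppose that all older batches are outside $B$ when they reach the nodes $v(\alpha,\cdot)$. We show by induction on the height that, up to the nodes $v(\beta,\cdot)$, the older batches keep their lanes and no two batches share a lane, and that at those nodes the batches of leaves $\alpha,\dots,\beta$ fill $B$ exactly.

This is clear for a leaf. For internal vertex $j$, the left subtree fills the lanes of $B_j$ with $x_{j,*}=0$. Membership in $B_j$ ignores block $j$. Stage $j$ thus moves the batches with $(x_{j,*},x_{j,\omega_j})=(0,0)$ bijectively to the empty lanes of $B_j$ with values $(1,1)$. The occupied lanes of $B_j$ are now exactly those with $x_{j,\omega_j}=1$, and the right subtree fills the others.

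Applying this to the root proves the lemma, since each pair has two straight paths and each cross path is used by at most one batch. ∎

### B. A Cut of the Network

The cut follows the lanes that will still receive a batch from the complete subtree. Let
$$U_j=\bigcup_{\lambda\ge\max\{j,\,r+1\}}A_\lambda,\qquad U_{q+1}=\emptyset,\qquad M=\sum_{j=1}^q|A_j\cap U_j| .$$
By (P3), $U_{j+1}$ is a union of $j$-pairs. Regard each straight or cross path as a single arc. Let $\Sigma$ consist of the nodes $v(j,x)$ with $x\in U_j$, and the nodes $\mathrm{in}(j,p)$ and $\mathrm{out}(j,p)$ with $p\subseteq U_{j+1}$. Then $d\notin\Sigma$, and exactly $M$ batches arrive inside $\Sigma$.

**Lemma 3.** The arcs leaving $\Sigma$ are $|U_1|$ lane links and a set $F$ of $M-|U_1|$ cross paths. Every member of $F$ in stage $j$ has direction $\omega_j$. The numbers $M$ and $|U_1|$ do not depend on $\omega$, and
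$$M\ge2^{-r}N,\qquad|U_1|\le M/\Lambda .$$

*Proof.* Straight paths and exit links do not cross the cut. Since $U_{j+1}\subseteq U_j$, no lane link enters $\Sigma$. The lane link of $v(j,x)$ leaves $\Sigma$ exactly when $x\in U_j\setminus U_{j+1}$, which happens once for each $x\in U_1$. In that case $x\in A_j$, so the link carries a batch in the reference schedule.

Suppose that the cross path $(j,p,i)$ leaves $\Sigma$. Then flipping bit $(j,i)$ takes $p$ out of some $A_\lambda$ with $\lambda>j$. By (P3), $i=\omega_j$, $p\subseteq B_j$, and bit $(j,i)$ of $p$ is 0. By Lemma 2, this path also carries a reference batch.

The reference schedule only flips bit $(j,\omega_j)$ from 0 to 1 on its cross paths. By (P3), such a flip cannot lead into $U_{j+1}$ from outside. Thus no batch enters $\Sigma$, and each of the $M$ batches that arrive inside it leaves exactly once. This gives $M=|U_1|+|F|$.

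Now consider a complete subtree of height $h$. Let $u_h$ be the fraction of its root's set that is covered by its leaves. The two children impose conditions on disjoint sets of bits, so
$$u_0=1,\qquad u_{h+1}=1-(1-u_h/2)^2=u_h(1-u_h/4).$$
This is the survival recursion of a critical branching process. It gives $1/u_{h+1}\ge1/u_h+1/4$, and hence $1/u_D\ge1+D/4$.

We have $|U_1|=2^{-r}u_DN$. The leaves $j>r$ together contribute $2^{-r}N$ to $M$. For $j\le r$, the set $A_j\cap U_j$ is the half of $U_1$ with $x_{j,*}=0$. Therefore $M=2^{-r}N+r|U_1|/2$, and $M/|U_1|=1/u_D+r/2\ge\Lambda$. ∎

### C. The Lower Bound

**Theorem 2.** Suppose that $R<(1-2^r/\theta)\Lambda$. For all sufficiently large $n$ and every $C$, every copying policy on $\mathcal N$ loses an expected fraction greater than $1/\theta$ of some feasible sequence with one destination and one deadline. Consequently, for all $K\ge1$ and $2\le\theta\le2^L$,
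$$\tfrac1{40}\log_2L\theta\le R_{\rm copy}(K,L,\theta)\le\lceil\log_2L\theta\rceil .$$

*Proof.* Consider a packet that leaves a node $\mathrm{out}(j,p)$ on an exit link. By a fixed rule, charge it to one of the paths over which it reached that node. Let $z_e$ be the number of packets charged to cross path $e$.

A stage has $N$ exit links, so its charges add up to at most $RCN$. By (P2), the charges in stage $j$ are independent of $\omega_j$. Members of $F$ in that stage have direction $\omega_j$, and so
$$\mathbb E\sum_{e\in F}z_e\le qRCN/n .$$

Trace a delivered packet backward from $d$ to its source, following the charged path at each node $\mathrm{out}(j,p)$. If its source is in $\Sigma$, it was either carried by a lane link of the cut or charged to a member of $F$. The expected number of deliveries is therefore at most
$$C(N-M)+RC|U_1|+qRCN/n .$$
By Lemma 3, the expected lost fraction is at least $2^{-r}(1-R/\Lambda)-qR/n$. This exceeds $1/\theta$ for large $n$. Since it is an average over $\omega$, some fixed $\omega$ causes at least this loss.

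For $2\le\theta\le2^L$, choose
$$r=\big\lfloor\tfrac1{10}\log_2\theta\big\rfloor,\qquad D=\max\{0,\lfloor\log_2(L/10)\rfloor\}.\tag{2}$$
If $L\ge10$ then $q\le L/5$, and otherwise $q=1$. In both cases $5q-4\le L$. Moreover, $2^r\le\theta/2$ and $\log_2L\theta\le15+D+10r\le20\Lambda$. This proves the lower bound on $R_{\rm copy}$, and (1) is the upper bound. ∎

Taking $R=1$ and $r=0$ shows that a copying policy can be held to a fraction $O(1/\log L)$ of the packets, while Algorithm 1 delivers all of them. For large capacities this gap has the largest possible order, because Theorem 3 of [1] gives a $(1,O(\log L))$-competitive forwarding policy. Offline, a single class has no gap at all, by the max-flow min-cut theorem.

## VI. A Theoretical Lower Bound for Coded Policies

Coding defeats $\mathcal N$ because an exit link can carry a combination of everything that arrives from all $n$ directions. We now make $K$ copies of $\mathcal N$ share each cross path. The copies are joined so sparsely that no destination receives the side information it would need to cancel another copy's signal.

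### A. Network Construction

Take $n=K$. Let $\pi_j$ rotate block $j$ by moving bit $(j,i)$ to position $(j,i+1)$ for every $i\in\mathbb Z_K$. The cross paths of $\mathcal N$ split into *orbits*
$$O=\{(j,\pi_j^c\,p,\ i+c):c\in\mathbb Z_K\}.$$
Each orbit has one member of each direction.

Choose a finite group $\Phi$ with an element $g_e$ for each cross path $e$, such that no nonempty reduced word of length at most $4q$ in the symbols $g_e^{\pm1}$ equals the identity. Such a group exists because free groups are residually finite.

Take a copy $\mathcal N_h$ of $\mathcal N$, with its own destination, for every $h\in\Phi$. For each orbit $O$ and each $g\in\Phi$, consider the middle link of $e$ in copy $gg_e$, for all $e\in O$. Merge these $K$ links into one *shared link* $(O,g)$ of capacity $C$. Call the resulting network $\widetilde{\mathcal N}$. It is still layered, and its paths have at most $5q-4$ links.

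All copies receive the arrivals of Section V, with the same $\omega$ and with independent payloads. Properties (P1) and (P2) continue to hold.

Fix $\omega$ and the seed, so that every string is a function of the payloads. For cross path $e$ of copy $h$, let $X_{h,e}$ be the string on its first link and $Y_{h,e}$ the string on its shared link. Let $Z_{h,e}$ be the tuple of the other $K-1$ strings that enter this shared link. Then $Y_{h,e}$ is a function of $X_{h,e}$ and $Z_{h,e}$.

**Lemma 4.** The arrival sequence is feasible and has contention at most $K$. Moreover:

1. the $K$ strings that enter a shared link are mutually independent;
2. for each $h$, the payloads of copy $h$ and the tuples $Z_{h,e}$, over all cross paths $e$, are mutually independent.

*Proof.* Run the reference schedule in every copy. Stage $j$ uses only direction $\omega_j$, so each shared link carries at most one batch. The sequence is therefore feasible.

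Let $J$ be the bipartite graph that joins the shared link $(O,g)$ to copy $gg_e$, by an edge labelled $e$, for every $e\in O$. Edges that meet at a vertex have different labels. A cycle in $J$ thus gives a reduced word $g_{e_1}^{-1}g_{e_2}g_{e_3}^{-1}g_{e_4}\cdots$ of the same length that equals the identity. Hence $J$ has no cycle of length at most $4q$. In particular, distinct non-backtracking walks of length less than $2q$ from one vertex have distinct endpoints.

Follow a directed path of $\widetilde{\mathcal N}$ backward, and record the shared links at which it changes copy. Their stages strictly decrease, so we obtain a non-backtracking walk in $J$ of length less than $2q$. It follows that a directed path never returns to a copy that it has left. The class of copy $h$ therefore competes only for links of $\mathcal N_h$, and the contention is at most $K$.

A string depends only on the payloads that have a directed path to it. For the $K$ inputs of a shared link, these paths give walks that leave the link's vertex in $J$ along $K$ different edges. The inputs therefore depend on disjoint sets of copies, which proves the first claim. For $Z_{h,e}$, the paths give walks that leave $h$ along the edge labelled $e$. The sets of copies reached for different $e$ are disjoint and do not contain $h$, which proves the second. ∎

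### B. An Information Bound

With $\omega$ and the seed still fixed, define the *share* of cross path $e$ in copy $h$ as
$$z_{h,e}=I(X_{h,e};Y_{h,e})/b .$$
Independent variables $X_i$ satisfy $\sum_iI(X_i;Y)\le H(Y)$ for any $Y$. By Lemma 4, every shared link $(O,g)$ therefore has
$$\sum_{e\in O}z_{gg_e,\,e}\le RC.\tag{3}$$
The next lemma shows that the shares act as capacities, whatever code is used.

**Lemma 5.** For fixed $\omega$ and seed, the expected number of packets delivered in copy $h$ is at most
$$C(N-M)+RC|U_1|+\sum_{e\in F}z_{h,e}.$$

*Proof.* We omit the index $h$. Let $W$ be the payloads of the copy, and let $V$ be what its destination receives by the deadline. For each packet $m$ we have $H(W_m\mid V)\le b\Pr(m\text{ is not delivered})$. Since payloads are independent, the expected number of deliveries is at most $I(W;V)/b$.

Let $W'$ be the payloads that arrive outside $\Sigma$, and let $Z'=(Z_e)_{e\notin F}$. Let $Y_1,Y_2,\dots$ be the strings on the arcs leaving $\Sigma$, listed in order of layer. For a cross path we take the string on its shared link.

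By induction on the layers, everything received outside $\Sigma$ is a function of $W'$, $Z'$ and these strings. As $Z'$ is independent of $W$,
$$I(W;V)\le H(W')+\sum_\ell I(W;Y_\ell\mid Y_{<\ell},W',Z').$$
Here $H(W')=(N-M)Cb$, and each of the $|U_1|$ lane links contributes at most $RCb$.

Suppose that $Y_\ell$ belongs to the cross path $e\in F$. Its term is at most
$$H(Y_\ell)-H(Y_\ell\mid X_e,W,Y_{<\ell},Z').$$
None of $X_e$ and $Y_{<\ell}$ lies downstream of the shared link of $e$. The tuple $(X_e,W,Y_{<\ell},Z')$ is thus a function of $W$ and $(Z_{e'})_{e'\ne e}$. By Lemma 4, it is independent of $Z_e$. Since $Y_\ell$ is a function of $X_e$ and $Z_e$, the conditional entropy above equals $H(Y_\ell\mid X_e)$. The term is therefore at most $I(X_e;Y_\ell)=bz_e$. ∎

### C. The Lower Bound

**Theorem 3.** Suppose that
$$R<\frac{1-2^r/\theta}{1/K+1/\Lambda}.$$
For every $C$ and $b$, every coded policy on $\widetilde{\mathcal N}$ loses an expected fraction greater than $1/\theta$ of some feasible sequence with contention at most $K$. Consequently, for every $K\ge1$ and $\theta\in(1,\infty]$,
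$$\lim_{L\to\infty}R_{\rm code}(K,L,\theta)=K(1-1/\theta),$$
and for $2\le\theta\le2^L$,
$$\tfrac1{80}\min\{K,\log_2L\theta\}\le R_{\rm code}(K,L,\theta)\le\min\{K,\lceil\log_2L\theta\rceil\}.$$

*Proof.* Consider an orbit $O$ in stage $j$. By Lemma 3, its member $(j,p,i)$ can belong to $F$ only if $\omega_j=i$. In that case, by (P3), membership is decided by the value of bit $(j,i)$ of $p$, the other blocks of $p$, and the other coordinates of $\omega$, through a rule that does not involve $i$. These data are the same for all members of $O$.

Hence there is an event $\mathcal E_O$, determined by the coordinates of $\omega$ other than $\omega_j$, with the following property. The member of direction $i$ belongs to $F$ exactly when $\mathcal E_O$ occurs and $\omega_j=i$. In particular, $\sum_O\Pr(\mathcal E_O)=|F|\le M$.

By (P2), the shares in stage $j$ do not depend on $\omega_j$ either. For each shared link of stage $j$, we average over $\omega_j$ first and apply (3). This gives
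$$\mathbb E\sum_{h\in\Phi}\sum_{e\in F}z_{h,e}\le\sum_{(O,g)}\Pr(\mathcal E_O)\frac{RC}K\le|\Phi|\,M\,\frac{RC}K .$$

There are $|\Phi|NC$ packets in total. By Lemmas 3 and 5, the expected lost fraction is at least
$$\frac MN\Big(1-\frac R\Lambda-\frac RK\Big)>2^{-r}\cdot\frac{2^r}\theta=\frac1\theta .$$
Some fixed $\omega$ causes at least this loss.

Taking $r=0$ and $D\to\infty$ gives the lower bound $K(1-1/\theta)$ in the limit, and Theorem 1 matches it. The parameters (2) give
$$R_{\rm code}\ge\tfrac14\min\{K,\Lambda\}\ge\tfrac1{80}\min\{K,\log_2L\theta\}.$$
The last upper bound follows from Theorem 1 and (1). ∎

Equivalently, for $R\le K$, large capacities and long payloads, the best fraction of $\Gamma_{opt}$ that can be guaranteed on all networks is $R/K$. Neither an adaptive division of the links nor coding across classes improves on the equal division of Algorithm 1 in the worst case.

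## VII. The Exact Requirement with Few Destinations and Bounded Slack

The network $\widetilde{\mathcal N}$ has many destinations. We now fix their number and ask for no loss relative to the optimum. Classes with the same destination differ only in urgency, so one might hope to code them together. The next theorem rules this out in the worst case.

**Theorem 4.** Consider sequences with at most $k$ destinations and slack at most $\Delta$, and let $K=k(\Delta+1)$.

1. On every network, Algorithm 1 is $(K,1)$-competitive on these sequences for all sufficiently large $b$.
2. For every $R<K$ and every $C$, there is a network with $C_{\min}=C$ on which no coded policy, for any $b$, delivers all packets of every feasible sequence of this kind.

*Proof.* Suppose that class $(d,f)$ competes for link $(u,v)$ in slot $t$ through packet $m$. Then $\mathrm{dist}(s_m,d)\le t-a_m+1+\mathrm{dist}(v,d)$, and hence
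$$t+\mathrm{dist}(v,d)\le f\le t+\mathrm{dist}(v,d)+\Delta .$$
The contention is thus at most $K$. Lifetimes are at most $L+\Delta$, so Theorem 1 gives the first part.

*Network.* For the second part, choose integers $r\ge1$ and $Q\ge2$ such that
$$\frac Rr+\frac RK+\frac{R(\Delta+1)}{Q-1}<1.\tag{4}$$
Index the destinations by $\mathbb Z_k$. A lane is now a vector $x=(x_1,\dots,x_r)$ with
$$x_j=(\sigma_j,\kappa_j,y_j)\in\{0,\dots,\Delta\}\times\mathbb Z_k\times\{1,\dots,Q^\Delta\}.$$
Its destination is $\kappa(x)=\sum_j\kappa_j$, and its deadline is $f(x)=2r+2+\sum_j\sigma_j$. Call $(\sigma_j,\kappa_j)$ the *type* of $x_j$, and order the types lexicographically. A *$j$-line* is a set of $K$ lanes that differ only in the type of $x_j$. A *$j$-plane* is a maximal set of lanes that differ only in $x_j$.

The network has the following parts. All paths have their own links, of capacity $C$ unless stated otherwise.

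- Each lane $x$ has a *bottleneck link*, followed by a path of $1+\sum_j\sigma_j$ links to $\kappa(x)$.
- Each $j$-line has a *bypass link*. The bypass links of a $j$-plane end at a common *hub*.
- Each source $v(j,x)$ has a path of $2(r-j)+2$ links to the tail of the bottleneck of $x$. It also has a link to the tail of the bypass of its $j$-line.
- For each destination and each $\sigma\in\{0,\dots,\Delta\}$, the hub of a $j$-plane has a path of *grade* $\sigma$ to that destination. This path has capacity $Q^\sigma C$ and length $2(r-j)+2+\sigma+\sum_{i\ne j}\sigma_i$.

Consider a packet that starts at $v(j,x)$ in slot $2j-1$ and never waits. If it takes the bottleneck, it crosses that link in slot $2r+1$ and arrives in slot $f(x)$. If it takes the bypass and grade $\sigma$, it crosses the bypass in slot $2j$ and arrives in slot $f(x)-\sigma_j+\sigma$. With deadline $f(x)$, its slack is therefore $\sigma_j\le\Delta$.

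*Arrivals.* Independently for each $j$, choose a uniform type $(\sigma_j^*,\kappa_j^*)$ and then a uniform subset $E_j\subseteq\{1,\dots,Q^\Delta\}$ of size $Q^{\sigma_j^*}$. Let $S_j$ be the set of lanes such that, for all $i\le j$, $x_i$ has the chosen type and $y_i\in E_i$. Thus $S_0$ contains all lanes.

In slot $2j-1$, a batch of $C$ packets arrives at $v(j,x)$ for every $x\in S_{j-1}$. It has destination $\kappa(x)$ and deadline $f(x)$. Write $W_{j,x}$ for its payloads.

To see that the sequence is feasible, send batch $(j,x)$ through its bypass and grade $\sigma_j^*$ if $x\in S_j$, and through its bottleneck otherwise. Each bottleneck and each bypass carries at most one batch. Each hub of a $j$-plane receives at most $Q^{\sigma_j^*}$ batches.

*Information bound.* Suppose that a policy delivers all packets with probability one on each of these finitely many sequences. Fix a seed for which it does so on all of them. For $x\in S_{j-1}$, let $Y_{j,x}$ be the string on the bypass of its $j$-line in slot $2j$. Define
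$$z_{j,x}=\frac1{Cb}\,I\big(W_{j,x};Y_{j,x}\ \big|\ W_{j,x'}\text{ for all }x'\text{ of smaller type on that line}\big).$$
By the chain rule, these numbers add up to at most $R$ on each line. They depend only on the first $j-1$ random choices.

All lanes of $S_r$ have the same destination $\kappa^*$ and the same deadline $f^*$. Call the $r|S_r|$ batches $(j,x)$ with $x\in S_r$ *targets*. Call a batch $(j,x')$ *hidden* if $x'$ lies on the $j$-line of some $x\in S_r$ and has a larger type than $x$ there. Reveal to $\kappa^*$ all batches that are neither targets nor hidden.

The lane of a hidden batch has either a later deadline or a different destination. Its bottleneck therefore tells $\kappa^*$ nothing by slot $f^*$. Now consider a $j$-plane that meets $S_r$. Its grades above $\sigma_j^*$ are too slow. Grade $\sigma_j^*$ can convey in time only what the hub received in slot $2j$. The hubs of all other planes receive only revealed batches.

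Given the revealed batches, what $\kappa^*$ receives by slot $f^*$ is therefore determined by three groups of strings.

1. The strings $Y_{j,x}$ of the targets. These come from different lines, whose batches are independent. Their conditional information about the targets is $Cb\sum_j\sum_{x\in S_r}z_{j,x}$.
2. The strings on the bottlenecks of $S_r$ in slot $2r+1$. These contain at most $R|S_r|Cb$ bits.
3. For each $j$-plane that meets $S_r$, the strings on the first links of the paths to $\kappa^*$ of grade below $\sigma_j^*$, in slots $2j+1,\dots,2j+1+\Delta$. There are $|S_r|Q^{-\sigma_j^*}$ such planes for each $j$. These strings contain at most $r|S_r|(\Delta+1)RCb/(Q-1)$ bits in total.

The destination recovers all $r|S_r|Cb$ target bits. Dividing by this number gives
$$1\le\frac1r\sum_{j=1}^r\frac1{|S_r|}\sum_{x\in S_r}z_{j,x}+\frac Rr+\frac{R(\Delta+1)}{Q-1}.$$

Draw the random choices and then a uniform $x\in S_r$. Given the first $j-1$ choices, $x_j$ is uniform on its whole range and independent of the other coordinates. Its type is thus uniform given its $j$-line, and so $\mathbb E z_{j,x}\le R/K$. Taking expectations in the last inequality contradicts (4). ∎

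With one destination, each extra slot of permitted slack raises the worst-case requirement by exactly one. Slack enlarges the set of sequences that the offline schedule can deliver, and the online policy must be ready for all of them.

## VIII. Conclusion

We have studied how the capacity needed for online deadline guarantees changes when routers can do more than forward. For $2\le\theta\le2^L$, copying leaves the worst-case requirement at $\Theta(\log L\theta)$, while coding makes it $\Theta(\min\{K,\log L\theta\})$. With large capacities, long payloads and no limit on path length, the coded requirement is exactly $K(1-1/\theta)$. Matching the optimum with $k$ destinations and slack at most $\Delta$ takes exactly $k(\Delta+1)$.

Our lower-bound networks are very large, and the bounds say little about any particular small topology. We have not determined the leading constants for finite $L$, the order of the requirement for $\theta>2^L$, or the exact requirement for finite $\theta$ when the number of destinations is fixed.
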